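# LadderAgg: Logarithmic Key Storage for Perfectly Secure Aggregation of Long Inputs, with a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure aggregation lets a server learn the sum of its users' models and nothing else. With $N$ users, $T$ colluders and $D\ge1$ dropouts, LightSecAgg makes every user exchange and store about $N/(N-T-D)$ times the model size. This overhead is linear in $N$ at the optimal threshold $T+D=N-1$. We show that interaction reduces it exponentially. Let $\rho=(N-T)/(N-T-D)$. For every $m\ge1$, our protocol LadderAgg uses $3m$ online rounds, and its key storage and upload are $O(m\rho^{1/m})$ times the model size. It is perfectly private against honest-but-curious coalitions and tolerates worst-case dropouts. It requires an offline phase and long inputs (block length $2^{O(N\log N)}$), and it may omit from the sum users who drop before the end. Conversely, every protocol that communicates online through the server needs storage at least $\ln\rho$ times the model size, and at least $(\rho^{1/(R-1)}-2)/4$ times the model size if it has $R$ rounds. The optimal storage overhead is therefore $\Theta(1+\log\rho)$. For $T=N/2$ and $D=N/2-1$, with no trusted dealer and at most $N/4$ dropouts in the offline phase, the optimal communication per user for long inputs is $\Theta(\log N)$ times the model size.

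## 1 Introduction

In federated learning, a server repeatedly adds up models trained by many users. An individual model can reveal its training data, so the server should see only the sum. Some users may collude with the server, and others may disappear during the computation. Secure aggregation addresses both problems (Bonawitz et al., 2017).

The standard information-theoretic design has two online rounds (Zhao & Sun, 2021; So et al., 2022). Users upload masked models, and the survivors then help remove the aggregate mask. This design has optimal online communication, so its main cost is the keys prepared beforehand. Zhao and Sun used exponentially large keys and left the minimum randomness open. LightSecAgg (So et al., 2022) removed their trusted dealer and reduced each key to $1+N/(N-T-D)$ times the model size.

This overhead is constant when $T+D$ is a constant fraction below $N$. However, So et al. name $T=N/2$ and $D=N/2-1$ as their target, and there each user exchanges and stores about $N$ model-sized vectors. Their measured offline time rises from 69 to 191 seconds when the dropout rate goes from 30% to 50%. We ask whether this growth is inherent in dropout resiliency.

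**Contributions.** We show that the growth comes from using only two rounds, and we determine the inherent cost up to a constant factor. Let $\rho=(N-T)/(N-T-D)$, and measure costs per user in units of the model size. All results concern synchronous protocols with perfect privacy against honest-but-curious parties. The sum must include every user who stays to the end.

- **A protocol.** For sufficiently long inputs, LadderAgg has key storage and upload $O(m\rho^{1/m})$ in $3m$ online rounds (Theorem 1). Six rounds give $O(\sqrt\rho)$, and logarithmically many rounds give $O(1+\log\rho)$.
- **Lower bounds.** If online communication passes through the server, storage $\ln\rho$ is necessary for any number of rounds. With $R$ rounds, storage $(\rho^{1/(R-1)}-2)/4$ is necessary (Theorem 2). Polylogarithmic storage therefore takes $\Theta(\log\rho/\log\log\rho)$ rounds.
- **Optimal total communication without a dealer.** Let $T=N/2$ and $D=N/2-1$, with at most $N/4$ offline dropouts. For long inputs, the optimal communication over both phases is $\Theta(\log N)$, even if users may also talk privately online (Theorem 3).
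- **Polynomial block length.** In the same setting, overhead $O(\sqrt N)$ is achievable with block length $O(N^2\log N)$ and $O(\sqrt N)$ rounds (Theorem 4).

These are results about fundamental limits. LadderAgg has block length $2^{O(N\log N)}$ and large constants, and we make no claim about running time.

**Related works.** SecAgg and SecAgg+ (Bonawitz et al., 2017; Bell et al., 2020) obtain short keys from computational assumptions. SwiftAgg+ (Jahani-Nezhad et al., 2023) is information-theoretic and has the same $N/(N-T-D)$ dependence as LightSecAgg. Zhu et al. (2026) determine key and key-distribution rates within a factor of two, in a model with a masked upload followed by mask elimination. Li et al. (2026) treat a decentralized two-round model. Without dropouts, Yi et al. (2026) and Sun (2026) determine the exact cost of dealer-free summation, the latter with arbitrary interaction. We know of no earlier perfectly private protocol with sublinear overhead at $T=N/2$, $D=N/2-1$.

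The closest lower bound is the harmonic bound of Zhao & Sun (2022b). It concerns one-round summation over a selected set of users, without collusion or dropouts. Our logarithmic bound extends it to interaction and collusion through a secrecy monotone of Cerf et al. (2002). Zhao & Sun (2024) study user selection with collusion. Our treatment of private links uses the averaging idea of Chor & Kushilevitz (1993) and Sun (2026).

Several tools in the construction are also known. Compressing group keys goes back to Blom (1984) and Blundo et al. (1992). The exterior algebra that we use for it appears in regenerating codes (Elyasi & Mohajer, 2016; Duursma et al., 2020). Generic precoding of group keys appears in Zhao & Sun (2022a). Repeating a failed segment is the player-elimination idea of Hirt et al. (2000), and we remove the dealer by the method of Damgård & Nielsen (2007). The new ingredients are the escrow of Lemma 2, its composition across scales, and the lower bound on rounds.

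## 2 Problem Setting

User $i\in[N]$ holds $x_i\in\mathbb F_q^d$. Throughout, $T\ge0$, $D\ge1$, and
$$g=N-T-D\ge1,\qquad \rho=\frac{N-T}{g}.$$

In the offline phase, the server and the users obtain keys $Z_0,Z_1,\dots,Z_N$ that are independent of the inputs. A protocol has *storage* $M$ if each user's key has at most $Md$ symbols. Parties may also use finitely many private coins, which are not counted. We first assume that a dealer supplies the keys, and we remove the dealer in Theorem 3.

The online phase has $R$ rounds. A *dropout pattern* is a chain $[N]=U_0\supseteq U_1\supseteq\dots\supseteq U_R$ with $|U_R|\ge N-D$. In round $\tau$, the server sends a message to each user in $U_{\tau-1}$, and each of them replies. The replies from $U_\tau$ arrive in time. The other replies are late: the protocol cannot use them, but the adversary sees them. Message lengths depend only on the pattern. We require two guarantees.

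- **Dropout-resiliency guarantee.** The protocol associates a set $S\supseteq U_R$ with every pattern. The server outputs $\sum_{i\in S}x_i$ without error.
- **Privacy guarantee.** Fix any pattern and any coalition $C\subseteq[N]$ with $|C|\le T$. Its *view* consists of the inputs, keys and coins of $C$ and the server, together with everything they receive, including late replies. The distribution of the view depends on the inputs only through $x_C$ and $\sum_{i\in S}x_i$.

Users outside $C$ are called honest. Colluders may drop too, and their keys remain known to the server. Adaptively chosen dropouts are covered, because the probability of a view under an adaptive strategy equals its probability under the pattern recorded in that view.

**Goal.** Let $M^*_R$ be the infimum of the storage over all $R$-round protocols and all $d$, and let $M^*=\inf_RM^*_R$. We want to determine these quantities while also keeping communication small.

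## 3 Overview of the Baseline Protocol: LightSecAgg

We first recall ramp sharing (Blakley & Meadows, 1984). To *$(t,u)$-share* $u-t$ symbols, use them as the top coefficients of a polynomial of degree less than $u$. Choose the other $t$ coefficients uniformly, and hand out evaluations at distinct points. Longer secrets are shared block by block. Any $u$ shares determine the secret, and sharings can be combined linearly.

**Fact 1.** *Suppose several secrets are $(t,u)$-shared independently. An observer sees their shares at a common set of at most $t$ positions, and all shares of some linear combinations. The distribution of these data depends only on the values of those combinations.*

Indeed, every secret $\delta$ has a sharing that vanishes at the observed positions and is linear in $\delta$. Adding such sharings moves between any two tuples of secrets that have the same combinations, and it does not change the observed data.

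In LightSecAgg, each user $(T,T+g)$-shares a uniform mask $z_i$ and uploads $x_i+z_i$. The survivors return their shares of $\sum_{i\in U_1}z_i$. Each user stores its mask and $N$ shares of length $d/g$.

The shares are long because they must work even if all $D$ dropouts happen at the last moment. It is natural to try a cheaper threshold first and to start again if too many users leave. This plan meets three obstacles.

1. Late replies may complete an abandoned attempt, so that the server learns two different sums.
2. Even if only $T+2$ users remain, sharing their masks separately costs each user $\Omega(T)$ vectors.
3. The keys for a later attempt must work for every possible set of survivors, although the departed users may be colluders.

## 4 LadderAgg Protocol

We begin with a three-user example of how the second obstacle is removed. Let $f,f'$ be independent uniform polynomials of degree at most one over $\mathbb F_5$. User $i\in\{1,2,3\}$ stores $f(i)$ and $f'(i)$, and uses $f(i)+if'(i)$ as a one-time pad. Any two users hold additive shares of the third user's pad. For example,
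$$f(1)+f'(1)=2\big(f(2)+f'(2)\big)-\big(f(3)+f'(3)\big).$$
A single user knows nothing about the other two pads.

With polynomials of degree at most $r-2$, the same construction serves a group of $r$ users, and each still stores two symbols. It tolerates only one dropout and needs two honest members. We therefore run it in every group of a suitable size, and each user ramp-shares its secret across its groups.

### 4.1 Building Blocks

We work over a sufficiently large extension $\mathbb F$ of $\mathbb F_q$, with distinct points $\alpha_1,\dots,\alpha_N$. Model-sized vectors are cut into *packets* of equal length, on which all operations act coordinatewise. We assume that $d$ makes all divisions into packets and blocks exact. Keys are *linear* if they are linear functions of one uniform vector.

For a polynomial $f$ and $i\in G\subseteq[N]$, put
$$\langle f\rangle_{i,G}=\frac{f(\alpha_i)}{\prod_{j\in G\setminus\{i\}}(\alpha_i-\alpha_j)}.$$
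By Lagrange interpolation, $f\mapsto(\langle f\rangle_{i,G})_{i\in G}$ is a bijection from the polynomials of degree at most $|G|-2$ to the vectors with sum zero.

A set $A$ is *$(k,t)$-safe* against $C$ if $|A\cup C|\le k$ and $|A\cap C|\le t$. The next three lemmas are proved in Appendix B.

**Lemma 1 (Group keys).** *Let $1\le r\le k$. There are linear keys of $\binom{k-1}{r-1}$ symbols per user that define a polynomial $f_G$ of degree at most $r-2$ for every $r$-set $G\subseteq[N]$. Each $i\in G$ can compute $f_G(\alpha_i)$. Suppose $C\subseteq K\subseteq[N]$ and $|K|\le k$. Given the keys of $C$, the polynomials $f_G$ with $G\subseteq K$ are independent, and each is uniform subject to its values at $\alpha_c$, $c\in G\cap C$.*

**Lemma 2 (Escrow).** *Let $0\le t<u\le k$ and $k\ge2$. There are linear keys that support one use of each of the following one-round procedures.*

- *Deposit. The server announces a set $A$ with $|A|\le k$. Each $i\in A$ sends an encoding of its deposit, which is a list of $\mu$ packets.*
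- *Open. The server announces disjoint sets $B,J\subseteq A$, where $|B|\ge u$ and the deposit messages of $J$ have arrived. For each $i\in J$, it names at most $\mu$ linear combinations of the packets of $i$. Each user in $B$ replies, and any $u$ replies let the server compute these combinations.*

*A user's key and total upload are each at most $10(k-t)/(u-t)$ times the length of one deposit. If $A$ is $(k,t)$-safe against $C$, then the joint distribution of all messages and of the keys and coins of $C$ depends only on the deposits of $C$ and the opened combinations.*

**Lemma 3 (Zero-sum masks).** *Let $t\ge0$ and $t+2\le u\le k$. There are linear keys, of at most $4(k-t)/\lfloor(u-t)/2\rfloor$ times the model size, with the following property. For every $S$ with $|S|\ge u$, each $i\in S$ can form a model-sized mask $w_i^S$ from linear combinations of its key packets, and $\sum_{i\in S}w_i^S=0$. If $S$ is $(k,t)$-safe against $C$, then given the keys of $C$, the masks of $S\setminus C$ are uniform subject to their sum.*

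The costs in Lemmas 2 and 3 depend only on differences between thresholds. They do not grow with the number of participating users.

### 4.2 General Description of LadderAgg

The *slack* of a set $A$ is $|A|-T$. Fix $m\ge1$ and define the levels
$$s_e=\lceil g\rho^{1-e/m}\rceil,\qquad e=0,\dots,m.$$
Thus $s_0=N-T$, $s_m=g$, and $s_{e-1}/s_e\le\lceil\rho^{1/m}\rceil$.

The protocol makes up to $m$ *attempts*. Attempt $e$ succeeds if the slack stays at least $s_e$. Its result is hidden by a random lock until the server knows that it has succeeded, which removes the first obstacle.

An attempt alone may fail to be private when many colluders have already left. The inputs are then protected by *guards*, which remove the third obstacle. A guard is an additional mask that survives all remaining dropouts, so it never has to be renewed.

**Offline generation of keys.** Different attempts and guards use independent keys.

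Attempt $e\in[m]$ has parameters
$$(k,t,u)=(T+4s_{e-1},\;T,\;T+s_e).$$
It uses an escrow with these parameters, a uniform polynomial $F$ of degree less than $k$ with model-sized coefficients, and a uniform model-sized lock $y$. User $i$ receives $F(\alpha_i)$. The lock and the coefficients of $F$ of degree at least $u-1$ are $(T,u)$-shared among all users. The lock is also $(T,T+g)$-shared, with independent randomness.

A *scale* is a number $h\in\{2g,4g,8g,\dots\}$ with $h<N-T$ and $h\le2T$. There is one guard for each scale, with parameters
$$(k,t,u)=(T+2h,\;T-h/2,\;T+g).$$
It uses an escrow and zero-sum keys with these parameters. Each user $i$ also draws a uniform model-sized vector $p_i^h$.

**Locked aggregation.** The server announces the survivors after every round. For $e=1,\dots,m$, let $A$ be the current set of survivors. Attempt $e$ is skipped if $|A|<T+s_e$. Otherwise it runs as follows.

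1. Every guard $h$ with $|A|\le T+h/2$ that has not yet started starts now. Each $i\in A$ deposits $p_i^h$ and its zero-sum key in that guard's escrow. In the same round, user $i$ sets
$$v_i=x_i+\sum_{h\text{ started}}p_i^h$$
and deposits $(v_i,F(\alpha_i))$ in the attempt's escrow. Let $S$ be the survivors of this round.
2. Each $i\in S$ sends $v_i+w_i$, where $w_i=\langle F\rangle_{i,S}$. Let $B$ be the survivors of this round.
3. The users in $B$ open $v_i+w_i$ for every $i\in S\setminus B$. They also send their shares of $\sum_{i\in S}w_i-y$.

The last shares can be computed because $\sum_{i\in S}w_i$ involves only coefficients of $F$ of degree at least $|S|-1\ge u-1$.

If fewer than $T+s_e$ users survive one of these rounds, the attempt is abandoned at once. Otherwise it succeeds, the server obtains $\sum_{i\in S}v_i+y$, and no further attempt is made.

**Release of the aggregate.** Let $S$ and $y$ belong to the successful attempt. Two rounds remain.

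1. The survivors send their $(T,T+g)$-shares of $y$. For each started guard $h$, they also send $p_i^h+w_i^{S,h}$, where $w_i^{S,h}$ is that guard's zero-sum mask for $S$.
2. The survivors open $p_i^h+w_i^{S,h}$ for every $i\in S$ whose value is missing.

The server computes $y$ and each $\sum_{i\in S}p_i^h$, and subtracts them to obtain $\sum_{i\in S}x_i$. Attempt $m$ is never abandoned, so its release runs in parallel with its rounds 2 and 3.

## 5 Theoretical Analysis

### 5.1 Theoretical Guarantees

**Theorem 1.** *Let $D\ge1$, $T+D<N$ and $m\ge1$. There is a block length $d_0=2^{O(N\log N)}$ such that, whenever $d_0\mid d$, LadderAgg satisfies both guarantees of Section 2 in at most $3m$ online rounds. Its keys are linear. The key and the total upload of each user have $O(m\rho^{1/m}d)$ symbols, with an absolute implied constant. The server sends only survivor sets.*

For $m>\lceil\ln\rho\rceil$, we run the protocol with $\lceil\ln\rho\rceil$ levels, which already meets these bounds. The proof is in Appendix A.

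**Theorem 2.** *Let $D\ge1$ and $T+D<N$. Every protocol in the model of Section 2, linear or not and with any message lengths, has $R\ge2$ and satisfies*
$$\text{(a)}\ \ M\ge\max\{1,\ln\rho\},\qquad\qquad\text{(b)}\ \ M\ge\frac{\rho^{1/(R-1)}-2}{4}.$$

The proof is in Appendix C.

**Corollary 1.** *In the model of Section 2, $M^*=\Theta(1+\log\rho)$. For $R\ge3$,*
$$\Omega\big(\rho^{1/(R-1)}\big)\le M_R^*\le O\big(R\,\rho^{1/\lfloor R/3\rfloor}\big).$$
*For fixed $c>1$ and $\rho\to\infty$, the least $R$ with $M^*_R\le(\ln\rho)^c$ is $\Theta(\log\rho/\log\log\rho)$.*

The three upper bounds follow from Theorem 1 with $m=\lceil\ln\rho\rceil$, $m=\lfloor R/3\rfloor$ and $m=\lceil\ln\rho/((c-1)\ln\ln\rho)\rceil$. The lower bounds follow from Theorem 2.

**Remark 1.** In LadderAgg, $S$ is the set of survivors of the first round of the successful attempt. A user who completed only abandoned attempts is left out. This freedom is necessary: a protocol that always takes $S=U_1$ needs $M\ge\rho-1$, whatever its number of rounds (Appendix C).

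We now remove the dealer. As in LightSecAgg, users have private links in the offline phase. The server announces which users completed that phase, and offline dropouts count toward $D$.

**Theorem 3.** *(a) Suppose at most $D_0\le D$ users drop in the offline phase. The users can then generate the keys of Theorem 1 in one round. Each sends and receives at most $N/(N-T-D_0)$ times its key length in each direction. The block length grows by the factor $N-T-D_0$.*

*(b) Let $N\ge4$ be even, $T=N/2$ and $D=N/2-1$, with at most $N/4$ offline dropouts. Define the cost of a dealer-free protocol as the largest number of symbols that a user sends and receives over both phases, divided by $d$. The infimum of this cost over protocols and $d$ is $\Theta(\log N)$. The lower bound holds even if private links may also be used online.*

**Theorem 4.** *In the setting of Theorem 3(b), there is a dealer-free protocol with block length $O(N^2\log N)$, $O(\sqrt N)$ online rounds, and storage and cost $O(\sqrt N)$.*

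These theorems are proved in Appendices D and E.

### 5.2 Complexity Analysis of LadderAgg

Without offline dropouts, the offline communication of LightSecAgg is of order $\frac N{N-T}\rho\,d$ per user. Theorems 1 and 3(a) replace $\rho$ by $1+\log\rho$ for all parameters. In exchange, the online phase has more rounds and a larger upload. Table 1 shows the comparison at the target parameters of So et al.

*Table 1. Per-user costs in units of $d$, for $T=N/2$ and $D=N/2-1$. The dealer-free versions of our protocols assume at most $N/4$ offline dropouts.*

| Protocol | Online rounds | Key storage | Online upload | Dealer | Block length |
|---|---|---|---|---|---|
| Zhao & Sun (2021) | 2 | $2^{\Theta(N)}$ | 2 | yes | $O(\log N)$ |
| LightSecAgg | 2 | $N+1$ | 2 | no | $O(\log N)$ |
| Theorem 4 | $O(\sqrt N)$ | $O(\sqrt N)$ | $O(\sqrt N)$ | no | $O(N^2\log N)$ |
| LadderAgg, $m=2$ | 6 | $O(\sqrt N)$ | $O(\sqrt N)$ | no | $2^{O(N\log N)}$ |
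| LadderAgg, $m=\lceil\ln\rho\rceil$ | $O(\log N)$ | $O(\log N)$ | $O(\log N)$ | no | $2^{O(N\log N)}$ |
| Lower bound | any | $\ge\ln(N/2)$ | any | allowed | any |

## 6 Conclusion and Future Works

For long inputs, the key storage needed for perfectly secure aggregation with worst-case dropouts is $\Theta(1+\log\rho)$, whereas two-round protocols need $\Omega(\rho)$. Three questions remain open. The exponent for $R$ rounds is only known to lie between $1/(R-1)$ and $1/\lfloor R/3\rfloor$. The leading constant of $M^*$ is undetermined. Finally, we do not know whether polylogarithmic overhead is possible with polynomial block length, which is the question that matters most for implementation.

# Appendix

## A Proof of Theorem 1

**(Dropout-resiliency guarantee)** When attempt $e$ starts, the slack is at most $s_{e-1}$. This is clear for $e=1$, and otherwise attempt $e-1$ was skipped or abandoned. Guard $h$ starts with at most $T+h/2$ users. Hence $|A|\le k$ in every escrow.

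Attempt $m$ and all guards have $u=T+g=N-D$. So some attempt succeeds, and the release always receives enough replies. Every member of $S$ survived each round in which a guard started, so all its deposits arrived. The server therefore outputs $\sum_{i\in S}x_i$, and $S$ contains the final survivors. Success in attempt $e<m$ takes at most $3e+2$ rounds, and success in attempt $m$ takes at most $3m$.

**(Cost)** Put $b=s_{e-1}/s_e\le2\rho^{1/m}$. In units of the model size, a user's key for attempt $e$ contains:

- at most $2$ for $F(\alpha_i)$ and the second share of the lock;
- $(k-u+2)/(u-T)\le5b$ for the $(T,u)$-shares;
- at most $2\cdot10\cdot4b$ for the escrow.

For a guard, $k-t=5h/2$, $u-t\ge h/2$ and $\lfloor(u-t)/2\rfloor\ge h/4$. Its zero-sum key has size at most $40$, and its escrow key has size at most $41\cdot50$. There are at most $\log_2\rho=O(m\rho^{1/m})$ guards. The total is $O(m\rho^{1/m})$, and the uploads satisfy the same bound.

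For $m\le\lceil\ln\rho\rceil$ there are $O(\log N)$ attempts and guards. Each imposes a constant number of divisibility conditions, with moduli $2^{O(N)}$. A field of size at least $2^{cN}$, for an absolute constant $c$, suffices in Appendix B. Thus $d_0=2^{O(N\log N)}$.

**(Privacy guarantee)** Fix a pattern, and hence the final set $S$. Let $\Delta=(\Delta_i)_{i\in[N]}$ vanish on $C$ and satisfy $\sum_{i\in S}\Delta_i=0$. We must show that the inputs $x$ and $x+\Delta$ give the same distribution of views.

Every such $\Delta$ is a sum of shifts of the same kind, each supported on at most two users. Since $N-T\ge2$, we can enlarge $C$ to size $T$ while avoiding those users. So we may assume $|C|=T$.

Call an attempt or guard *safe* if its starting set is $(k,t)$-safe against $C$ for its own parameters. Condition on all vectors $p_i^h$. The view then splits into independent components, one for each attempt and guard.

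*Step 1: safe attempts.* Write $S'$ for the survivors of the attempt's first round. By Lemma 2 and Fact 1, its component can be generated from
$$v_C,\qquad (F(\alpha_c))_{c\in C},\qquad (v_i+w_i)_{i\in S'},\qquad \sum_{i\in S'}w_i-y,$$
together with $y$ if the lock is released. An attempt that stops early reveals only part of this.

Since $|A\cup C|\le k$, the values $F(\alpha_i)$ for $i\in A\cup C$ and the lock $y$ are independent and uniform. The displayed data therefore have a distribution that does not depend on the honest $v_i$. The lock is determined by these data and $\sum_{i\in S'}v_i$. Hence the component of an abandoned safe attempt depends only on $v_C$. The component of a successful safe attempt depends only on $v_C$ and $\sum_{i\in S}v_i$.

*Step 2: safe guards.* By Lemma 2, the component of a safe guard $h$ can be generated from $p_C^h$, the zero-sum keys of $C$, and $(p_i^h+w_i^{S,h})_{i\in S}$. The set $S$ lies in the guard's starting set, so it is also $(k,t)$-safe. By Lemma 3, the distribution of this component depends only on $p^h_C$ and $\sum_{i\in S}p_i^h$.

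*Step 3: if an attempt is unsafe, then a safe guard starts no later than it does.* Suppose attempt $e$ is unsafe and starts with a set $A$ of slack $s$. Then
$$|A\setminus C|>4s_{e-1}\ge4s.$$
Every guard $h\ge2s$ has started by the first round of this attempt. Let $A_h$ be its starting set. Larger guards start no later than smaller ones, so $A\subseteq A_h$, and $A_h\subseteq A_{2h}$ whenever $2h$ is a scale.

Let $h_0$ be the least of $2g,4g,\dots$ that is at least $2s$. Since $s\ge g$,
$$h_0<4s<|A\setminus C|\le\min\{N-T,\;T+h_0/2\}.$$
Thus $h_0$ is a scale, and $|A_{h_0}\setminus C|>h_0$. Let $h\ge h_0$ be the largest scale with $|A_h\setminus C|>h$.

If $2h$ is a scale, then $|A_h\setminus C|\le|A_{2h}\setminus C|\le2h$. Otherwise $2h\ge N-T$ or $h>T$, and again $|A_h\setminus C|\le\min\{N-T,\,T+h/2\}\le2h$. Consequently
$$|A_h\cup C|\le T+2h,\qquad |A_h\cap C|<(T+h/2)-h=T-h/2.$$
So guard $h$ is safe.

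*Step 4: composition.* If all executed attempts are safe, replace $x$ by $x+\Delta$ and keep every $p_i^h$. By Step 1, no component changes its distribution.

Otherwise, apply Step 3 to the first unsafe attempt and obtain a safe guard $h$. Replace $(x,p^h)$ by $(x+\Delta,\,p^h-\Delta)$. This preserves the distribution of $p^h$ and the value of $p_C^h$. We check each component.

- Attempts made before guard $h$ starts are safe and abandoned, so Step 1 applies.
- All other attempts receive exactly the same vectors $v_i$ as before.
- The component of guard $h$ keeps its distribution by Step 2.
- The other guards are unaffected.

The distribution of the view is therefore unchanged. ∎

## B Proofs of Lemmas 1–3

### B.1 Proof of Lemma 1

Let $\psi_i=(1,\alpha_i,\dots,\alpha_i^{k-1})$. Any $k$ or fewer of these vectors are linearly independent. Choose independent uniform alternating $r$-linear forms $\omega_0,\dots,\omega_{r-2}$ on $\mathbb F^k$. For $G=\{i_1<\dots<i_r\}$, set
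$$f_G(X)=\sum_{l=0}^{r-2}\omega_l(\psi_{i_1},\dots,\psi_{i_r})X^l.$$
For $r=1$ this is the zero polynomial.

User $i$ stores $\sum_l\alpha_i^l\,\omega_l(\psi_i,\cdot,\dots,\cdot)$. This is an alternating $(r-1)$-linear form on $\mathbb F^k/\mathrm{span}(\psi_i)$, so it has $\binom{k-1}{r-1}$ coordinates. Evaluating it on the other members of $G$ gives $f_G(\alpha_i)$ up to a known sign.

Extend $(\psi_i)_{i\in K}$ to a basis of $\mathbb F^k$, and define $f_G$ by the same formula for every $r$-subset of this basis. The values of a uniform alternating form on the increasing $r$-tuples of a basis are independent and uniform. Hence all these polynomials are independent and uniform. The key of $c\in C$ is equivalent to the list of values $f_G(\alpha_c)$ over the basis subsets $G$ that contain $\psi_c$. Conditioning on these lists gives the claim. ∎

### B.2 Choice of the Group Size

For $0\le t<k$ and $k\ge2$, put
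$$a=\left\lceil\frac{k}{2(k-t)}\right\rceil,\qquad\beta=\binom t{a-1}.$$
Then $1\le a\le k-1$, and
$$\binom{k-1}{a-1}\le2\beta,\qquad\binom{k-1}{a}\le4(k-t)\beta.\tag{1}$$
For the first inequality, a random $(a-1)$-subset of $[k-1]$ lies in $[t]$ with probability at least $1-(a-1)\frac{k-1-t}{k-1}\ge\frac12$. The second follows because $\binom{k-1}a/\binom{k-1}{a-1}=(k-a)/a\le2(k-t)$.

### B.3 Proof of Lemma 2

Let $\lambda=(u-t)\beta$. Vandermonde's identity gives
$$\binom ua\ge\binom ta+\lambda.\tag{2}$$
It suffices to treat packets of $\lambda$ symbols, since longer packets use independent repetitions.

**Keys.** For each of the $\mu$ packets, take two independent copies $f,f'$ of Lemma 1 with $r=a+1$. For each of the $\mu$ possible combinations, take $k-u$ independent copies with $r=a$. By (1), the number of key symbols per packet is
$$2\binom{k-1}a+(k-u)\binom{k-1}{a-1}\le10(k-t)\beta=\frac{10(k-t)}{u-t}\lambda.$$

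**Deposit.** User $i$ applies a $\big(\binom ta,\binom ta+\lambda\big)$-sharing to each packet. There is one share $c_{i,\Gamma}$ for every $a$-set $\Gamma\subseteq A\setminus\{i\}$. With $G=\Gamma\cup\{i\}$, the user sends $c_{i,\Gamma}+\kappa_{i,\Gamma}$, where
$$\kappa_{i,\Gamma}=f_G(\alpha_i)+\alpha_if'_G(\alpha_i).$$

**Open.** The polynomials $f_G,f'_G$ have degree at most $a-1$. If $L_j$ are the Lagrange basis polynomials of $\Gamma$, then
$$\kappa_{i,\Gamma}=\sum_{j\in\Gamma}L_j(\alpha_i)\big(f_G(\alpha_j)+\alpha_if'_G(\alpha_j)\big).\tag{3}$$
User $j$ knows the $j$-th term.

Let $\phi$ be a combination requested for $i\in J$. Since $|J|\le k-u$, we can assign to $(i,\phi)$ its own copy $f''$ of the keys with $r=a$. For each $a$-set $\Gamma\subseteq B$, every $j\in\Gamma$ applies $\phi$ to its terms in (3) across the $\mu$ packets. It adds $\langle f''_\Gamma\rangle_{j,\Gamma}$ and sends the result. The messages of $\Gamma$ sum to $\phi(\kappa_{i,\Gamma})$, which gives the server $\phi(c_{i,\Gamma})$.

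Any $u$ replies thus yield $\binom ua$ shares of the requested combination, and these suffice by (2). The upload per packet is at most $\binom{k-1}a+(k-u)\binom{k-1}{a-1}$, which is within the stated bound.

**Privacy.** Apply Lemma 1 with $K=A\cup C$, and condition on the keys of $C$.

For each $(i,\phi,\Gamma)$, the honest opening messages are uniform subject to their total, independently of the other triples. So all opening messages can be generated from the keys of $C$, the deposit messages and the values $\phi(c_{i,\Gamma})$.

Next consider an $(a+1)$-set $G\subseteq A$ with $\eta\ge2$ honest members. Let $Q=\prod_{c\in G\cap C}(X-\alpha_c)$, and let $\mathcal P_j$ denote the polynomials of degree at most $j$. The polynomials $f_G,f'_G$ are independent and uniform on cosets of $Q\mathcal P_{\eta-2}$. Since $\mathcal P_{\eta-2}+X\mathcal P_{\eta-2}=\mathcal P_{\eta-1}$, the polynomial $f_G+Xf'_G$ is uniform on a coset of $Q\mathcal P_{\eta-1}$. Its values at the $\eta$ honest points are the honest pads, so these pads are independent and uniform. They are also independent across groups and packets.

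Therefore, for honest $i$ and $\Gamma\not\subseteq C$, the deposit messages are jointly uniform and independent of all shares. The entire view can now be generated from the data of $C$ and, for each honest $i$:

- the shares $c_{i,\Gamma}$ with $\Gamma\subseteq A\cap C$, which occupy at most $\binom ta$ positions;
- all shares of the opened combinations.

Fact 1 completes the proof. ∎

### B.4 Proof of Lemma 3

Let $\nu=\lfloor(u-t)/2\rfloor\beta$. We construct masks in $\mathbb F^\nu$. Independent repetitions then give masks of $\nu$ packets, or of any multiple of $\nu$ packets.

Take one copy of Lemma 1 with $r=a+1$. Its size satisfies the stated bound by (1). For public vectors $b_G\in\mathbb F^\nu$, define
$$w_i^S=\sum_{G:\ i\in G\subseteq S,\ |G|=a+1}\langle f_G\rangle_{i,G}\,b_G.$$
These masks sum to zero.

Suppose $S$ is $(k,t)$-safe against $C$. By Lemma 1, given the keys of $C$, the honest masks are uniform on a coset of
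$$\Lambda(S,C)=\mathrm{span}\{(\mathbf e_i-\mathbf e_j)\otimes b_G:\ G\subseteq S,\ i,j\in G\setminus C\}.$$
We choose the $b_G$ so that this is the whole zero-sum subspace of $(\mathbb F^\nu)^{S\setminus C}$.

First let $|S\cap C|=t$, and put $\eta=|S\setminus C|\ge u-t$. Each honest pair equals $G\setminus C$ for exactly $\beta$ groups $G\subseteq S$. The complete graph on $\eta$ vertices contains $\lfloor\eta/2\rfloor$ edge-disjoint spanning trees, by Walecki's decomposition. Hence there are $\nu$ disjoint families of groups, each of which forms a spanning tree on $S\setminus C$. Giving the $l$-th family the $l$-th unit vector of $\mathbb F^\nu$ makes $\Lambda(S,C)$ the whole zero-sum subspace.

Thus some minor of order $(\eta-1)\nu$ is a nonzero polynomial in the entries of the $b_G$. The product of these minors over all pairs $(S,C)$ is nonzero. Its degree is $2^{O(N)}$ when $k=O(N)$. Over a field larger than this degree, one choice of the $b_G$ works for all pairs.

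Now let $|S\cap C|<t$, and take distinct honest $i,j\in S$. Since $|S|\ge t+2$, we can add other members of $S$ to $C$ until the intersection has size $t$. This leaves $S\cup C$ unchanged and can only shrink $\Lambda$. So $\Lambda(S,C)$ contains $(\mathbf e_i-\mathbf e_j)\otimes\mathbb F^\nu$ for all honest $i,j\in S$, as required. ∎

## C Proof of Theorem 2

Entropies are in base $q$. For a coalition $C$ of size $T$, set $x_C=0$, and let $W$ consist of the keys and coins of $C$ and the server. For an honest user, let $V_i=(x_i,Z_i,r_i)$, where $r_i$ denotes its coins.

### C.1 The Logarithmic Bound

For a family $V=(V_i)_{i\in Y}$ and a random variable $E$, the conditional dual total correlation is
$$\Psi(V\mid E)=H(V\mid E)-\sum_{i\in Y}H(V_i\mid V_{Y\setminus\{i\}},E).$$
It has two monotonicity properties (Cerf et al., 2002).

First, if $\xi$ is a function of $(V_i,E)$, then
$$\Psi(V\mid E)-\Psi(V\mid E,\xi)=H(\xi\mid E)-H(\xi\mid V_{Y\setminus\{i\}},E)\ge0.$$
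Second, replacing $V_i$ by a function of it cannot increase $\Psi$. This follows from the identity
$$\Psi(V\mid E)=H(V_{Y\setminus\{i\}}\mid E)-\sum_{j\ne i}H(V_j\mid V_{Y\setminus\{j\}},E).$$

Let $Y$ be a set of $s\ge\max\{g,2\}$ honest users. Let everyone outside $C\cup Y$ drop in round 1, with no later dropouts. Give the users in $Y$ independent uniform inputs, and set all other inputs to zero. Let $\Pi$ be the sequence of replies from $Y$.

Each reply of user $i$ is a function of $V_i$, $W$ and earlier entries of $\Pi$. The pair $(W,\Pi)$ determines the output $\sum_{i\in Y}x_i$. By privacy, given $(W,\Pi)$, the tuple $x_Y$ is uniform subject to this sum. Hence
$$\Psi(Z_Y\mid Z_0,Z_C)=\Psi(V_Y\mid W)\ge\Psi(V_Y\mid W,\Pi)\ge\Psi(x_Y\mid W,\Pi)=(s-1)d.\tag{4}$$
The first equality holds because the inputs and coins are mutually independent and independent of the keys.

Choose a uniform ordering $\pi$ of $[N]$, and put
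$$\delta_j=\frac1d\,\mathbb E_\pi H\big(Z_{\pi(T+j)}\mid Z_0,Z_{\pi(1)},\dots,Z_{\pi(T+j-1)}\big).$$
Then $M\ge\delta_1\ge\delta_2\ge\dots\ge0$. Let $C$ be the first $T$ users and $Y$ the next $j+1$. The average of $\Psi(Z_Y\mid Z_0,Z_C)/d$ is
$$P_j=\sum_{l=1}^{j+1}\delta_l-(j+1)\delta_{j+1}=\sum_{l=1}^jl(\delta_l-\delta_{l+1})\ge0.$$
For $2\le n\le N-T$, summation by parts gives
$$M\ge\delta_1-\delta_n=\frac{P_{n-1}}{n-1}+\sum_{j=1}^{n-2}\frac{P_j}{j(j+1)}.\tag{5}$$
By (4), $P_j\ge j$ whenever $j+1\ge g$. Taking $n=N-T$ yields
$$M\ge1+\sum_{s=\max\{g,2\}}^{N-T-1}\frac1s\ge\max\{1,\ln\rho\}.\qquad∎$$

### C.2 The Bound for $R$ Rounds

Suppose that $(4M+2)^{R-1}<\rho$. We construct a pattern on which the protocol fails. Since $\rho>1$, this also excludes $R=1$.

Fix $C$, let its members never drop, and give all honest users independent uniform inputs. A *history* is a chain $[N]\setminus C=B_0\supseteq\dots\supseteq B_\tau$ of honest survivor sets. It determines who is asked to reply in round $\tau+1$. Let $\Pi$ consist of $W$ and all replies sent in rounds $1,\dots,\tau+1$, including late ones. This variable does not depend on who drops in round $\tau+1$ or later.

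Call the history *uncommitted* if $S\subseteq U_{\tau+1}$ in every continuation in which $C$ never drops. We show that for every $\tau\le R-1$ there is an uncommitted history with
$$|B_\tau|\ge\frac{N-T}{(4M+2)^\tau}>g.$$
The history with $\tau=0$ qualifies, because a user who drops in round 1 has no effect on the output. Now take such a history of length $\tau$.

*Step 1: $\Pi$ is independent of the honest inputs.* For $i\in B_\tau$, consider the continuation in which $i$ drops in round $\tau+1$ and nobody else drops. It is admissible because $|B_\tau|>g$, and it has $i\notin S$. An honest user outside $B_\tau$ is excluded from $S$ in every continuation. By privacy, changing any one honest input leaves the distribution of $\Pi$ unchanged. This proves the claim.

*Step 2: a small set of users determines few inputs.* For $Y\subseteq B_\tau$, define
$$\mathrm{cl}(Y)=\{i\in B_\tau\setminus Y:\ H(x_i\mid\Pi,V_Y)=0\}.$$
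Write $K=\mathrm{cl}(Y)$. Then
$$|K|d=I(x_K;\Pi,x_Y)+I(x_K;Z_Y\mid\Pi,x_Y)+I(x_K;r_Y\mid\Pi,x_Y,Z_Y).$$
The first term is zero by Step 1, and the second is at most $M|Y|d$.

The third term is also zero. Fixing the value of $\Pi$ fixes $W$ and imposes a separate constraint on each $V_i$. So, given $\Pi$ and all inputs and keys, the distribution of $r_Y$ depends only on $(\Pi,x_Y,Z_Y)$. We conclude that
$$|\mathrm{cl}(Y)|\le M|Y|.\tag{6}$$

*Step 3: choosing the next survivors.* Assume $\tau\le R-2$. Put each member of $B_\tau$ in $Y$ independently with probability $p=1/(2M+1)$. The event $i\in\mathrm{cl}(Y\setminus\{i\})$ is independent of the event $i\in Y$. Hence, by (6),
$$\sum_{i\in B_\tau}\Pr[i\in\mathrm{cl}(Y\setminus\{i\})]=\frac{\mathbb E|\mathrm{cl}(Y)|}{1-p}\le\frac{Mp|B_\tau|}{1-p}=\frac{|B_\tau|}2.$$
So the set $\{i\in Y:i\notin\mathrm{cl}(Y\setminus\{i\})\}$ has expected size at least $|B_\tau|/(4M+2)$. Let $B_{\tau+1}$ be an outcome of at least that size. For every $i\in B_{\tau+1}$,
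$$H(x_i\mid\Pi,V_{B_{\tau+1}\setminus\{i\}})>0.\tag{7}$$

*Step 4: the longer history is uncommitted.* Otherwise, some continuation has a user $i\in S\setminus U_{\tau+2}$. The shorter history is uncommitted, so $S\subseteq C\cup B_{\tau+1}$, and in particular $i\in B_{\tau+1}$. No reply of $i$ after round $\tau+1$ is used. The output is therefore a function of $(\Pi,V_{B_{\tau+1}\setminus\{i\}})$. Subtracting the other inputs in $S$ recovers $x_i$, which contradicts (7).

Finally, take the history with $\tau=R-1$, and let nobody drop in the last round. By Step 1, the output is independent of the honest inputs. But it must be a sum that includes the nonempty set $B_{R-1}$. This contradiction proves (b). ∎

To prove Remark 1, suppose that $S=U_1$ always, and fix an honest set $Y$ of size $g$. For any other honest user $i$, take $U_1=C\cup Y\cup\{i\}$ and let $i$ drop in round 2. This shows that $i\in\mathrm{cl}(Y)$ for $\tau=0$. Then (6) gives $N-T-g\le Mg$.

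## D Proof of Theorem 3

**(a)** Write the dealer's linear keys for one block as $Z_i=\Lambda_i\theta$, with $\theta$ uniform. Every user $j$ draws an independent seed $\theta_j$ and sends $\Lambda_i\theta_j$ to each user $i$. The server names a set $P$ of $N-D_0$ users who completed this round. With $n=N-T-D_0$, define
$$\theta'_l=\sum_{j\in P}\alpha_j^{\,l-1}\theta_j,\qquad l=1,\dots,n.$$
User $i$ computes every $\Lambda_i\theta'_l$ and uses these keys for $n$ parallel blocks. All blocks have the same dropout pattern, and hence the same $S$. A user who dropped offline is treated as dropping in round 1.

For privacy, choose $n$ honest members of $P$, and reveal all other seeds to the coalition. Given the revealed seeds, the chosen seeds and the $\theta'_l$ are related by an invertible Vandermonde matrix. So the $\theta'_l$ are independent and uniform. By the same matrix, the messages that $c\in C$ receives from the chosen users are equivalent to $(\Lambda_c\theta'_l)_l$. The coalition thus holds exactly what a dealer would give it, together with independent randomness.

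Each user sends and receives at most $N$ single-block keys in each direction, and obtains $n$ of them. This proves (a).

**(b)** The upper bound follows from (a) and Theorem 1, with $D_0=\lfloor N/4\rfloor$ and $m=\lceil\ln\rho\rceil$.

For the lower bound, suppose the cost is at most $c$, where $c\ge1$, and let nobody drop offline. Let $Z_i$ be the offline messages on the links of party $i$. Given all offline messages, the parties' offline coins are independent, and the distribution of the coins of party $i$ depends only on $Z_i$. Each party can therefore resample those coins privately from $Z_i$. This gives a protocol with storage $M\le c$, in which users may also send private messages online.

Repeat the argument for (4) with two changes. Include in $\Pi$ the messages from $Y$ to $C$. Append each message sent within $Y$ to the state of its recipient. A message of $\ell$ symbols from $i$ to $j$ changes only the term $H(V_i\mid V_{Y\setminus\{i\}},E)$ in $\Psi$, so it increases $\Psi$ by at most $\ell$. Hence
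$$\Psi(Z_Y\mid Z_0,Z_C)\ge(s-1)d-(\text{online traffic within }Y).$$

The pattern, and so every message length, depends only on $A=C\cup Y$. The total traffic within $A$ is at most $c|A|d$. Averaged over the $s$-subsets $Y$ of $A$, the traffic within $Y$ is at most
$$c|A|d\cdot\frac{s(s-1)}{|A|(|A|-1)}\le\frac{cs(s-1)d}{T}.$$
Since $g=1$, it follows that $P_{s-1}\ge(s-1)/2$ for $2\le s\le n$, where now $n=\lfloor T/(2c)\rfloor$. If $n\ge2$, then (5) gives $c\ge\frac12\ln n$. Otherwise $c>T/4$. In both cases $c=\Omega(\log N)$. ∎

## E Proof of Theorem 4

Let $\sigma=\lceil\sqrt N\rceil$, so that $\sigma\le T$, and let $k=T+2\sigma$. We describe a protocol with linear keys. The method of Appendix D then removes the dealer at a constant factor in cost.

**First attempt.** User $i$ holds a uniform mask $z_i$. All masks and a uniform lock $y$ are $(T,T+\sigma)$-shared, and $y$ is also $(T,T+1)$-shared. Users upload $x_i+z_i$, and the survivors send their shares of $\sum_{i\in U_1}z_i-y$. If at least $T+\sigma$ shares arrive, the users release $y$, and the protocol ends with $S=U_1$. Otherwise the set $A$ of survivors has $|A|<T+\sigma$.

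**Second attempt.** The keys contain a uniform polynomial $F$ of degree less than $k$ with model-sized coefficients. User $i$ holds $F(\alpha_i)$, and the $2\sigma$ coefficients of degree at least $T$ are $(T,T+1)$-shared. Each ordered pair of users also holds a one-time pad of length $d/(\sigma+1)$.

Each $i\in A$ draws a uniform vector $p_i$ and $(T-\sigma,T+1)$-shares it among $A$. In one message, it uploads the shares encrypted with the pairwise pads, together with $x_i+p_i+F(\alpha_i)$. Let $S$ be the survivors of this round. The server forwards their encrypted shares, and the users return shares of $\sum_{i\in S}p_i$.

It remains to reveal $\sum_{i\in S}F(\alpha_i)$. For any current survivor set $B$, interpolation gives
$$\sum_{i\in S}F(\alpha_i)=\sum_{j\in B}\gamma_jF(\alpha_j)+L,$$
where the $\gamma_j$ are public and $L$ is a public linear combination of the shared coefficients.

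Split the coordinates into $\sigma$ chunks, and process one chunk per round. Each round uses a fresh chunk-sized polynomial $F'$, distributed and shared like $F$. On the current chunk, user $j\in B$ sends
$$\gamma_jF(\alpha_j)+\langle F'\rangle_{j,B}\qquad\text{and its share of}\qquad\sum_{l\in B}\langle F'\rangle_{l,B}-L.$$
The share can be computed because $|B|\ge T+1$. If everyone replies, the server obtains that chunk of $\sum_{i\in S}F(\alpha_i)$. Otherwise it repeats the chunk with the new survivors. Fewer than $\sigma$ further users can drop, so $2\sigma$ rounds suffice.

**Cost.** The first attempt, the pads and the encrypted shares cost $O(N/\sigma)$. The polynomial $F$ costs $2\sigma+1$, and the $2\sigma$ copies of $F'$ cost $2(2\sigma+1)$. The remaining messages cost $O(1)$. The total is $O(\sqrt N)$. The block length is $\sigma(\sigma+1)$, multiplied by $O(\log N)$ for the field extension and by $O(N)$ for removing the dealer.

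**Privacy.** As in Appendix A, assume $|C|=T$ and fix an admissible shift $\Delta$. By Fact 1, the first attempt reveals only the sum if its lock is released, and nothing otherwise. For the second attempt there are two cases.

Suppose $|A\cup C|\le k$. Given the keys of $C$, the honest evaluations on $A$ of $F$ and of every $F'$ are independent and uniform. In each chunk round, the first parts of the honest replies are therefore uniform. The shared value equals the sum of all first parts minus the chunk of $\sum_{i\in S}F(\alpha_i)$. By Fact 1, these rounds reveal only that sum, even with late replies. The view is thus unchanged in distribution when we add $\Delta_i$ to $x_i$ and subtract it from $F(\alpha_i)$, for each $i\in A$.

Suppose instead that $|A\cup C|>k$. Then $|A\cap C|=|A|+T-|A\cup C|<T-\sigma$. The pads hide all shares sent between honest users. By Fact 1, the sharings of the $p_i$ reveal only $p_C$ and $\sum_{i\in S}p_i$. Replacing $(x,p)$ by $(x+\Delta,\,p-\Delta)$ preserves these values and every $x_i+p_i$. It therefore preserves the distribution of the view. ∎
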